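# The Worst-Case Price of Ordering Stacked and Denoising Autoencoders Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested dropout trains a single code whose prefixes serve as shorter codes. For linear autoencoders under squared loss, this ordering is free. We determine its worst-case price for continuous nonlinear autoencoders that are stacked or denoising. Every stacked autoencoder can be converted into an ordered one whose first $2b-1$ units reproduce the layer of width $b$ to any accuracy, for all $b$ at once. The same lengths match separately trained denoising autoencoders, up to constant factors in error and noise tolerance, when their errors are at most a fixed multiple of the noise they tolerate. Conversely, any rule for prefix lengths that works for all such autoencoders must use at least $2b-4$ units for infinitely many $b$, however large a constant factor we concede in the error. This lower bound holds for maximum error, and for mean squared error under a Lipschitz bound on the reconstructions. The hard data sets are polynomial images of a ball, and the obstruction comes from Mahowald's elements $\eta_j$ in the stable homotopy groups of spheres. For stacked autoencoders whose encoders and decoders share a context, we characterize the feasible prefix lengths exactly.

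## 1. Introduction

Rippel, Gelbart and Adams (2014) proposed that the redundancy in an autoencoder's parametrization could be spent on ordering its units. They proved that for a linear model this sacrifices nothing, because PCA minimizes the error of every truncation simultaneously. Their applications, however, used nonlinear networks, as do successors such as nested dropout flows (Bekasov & Murray, 2020) and Matryoshka representations (Kusupati et al., 2022). These methods replace a collection of models of different widths by one ordered model. How many of its units are needed to do the work of a model of width $b$?

The linear theory has since been developed further (Bao et al., 2020; Talukder et al., 2026), and Hua & Xiao (2026) give a two-dimensional example in which nesting is not free after sign quantization. For discrete codes, related questions are studied as successive refinement (Equitz & Cover, 1991) and as the price of hierarchy in clustering (Arutyunova & Röglin, 2022). For continuous codes, topological limits at a single width are known (DeVore et al., 1989; Kvalheim & Sontag, 2023). The general guarantee we know of across all widths is the folklore doubling argument: if codes of widths $1,2,4,\ldots$ are concatenated, the first $4b$ units contain a code of width at least $b$.

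We show that the optimal factor is two for two standard families of nonlinear models.

**Stacked autoencoders.** In a stack, each narrow code is a function of the wider ones (Hinton & Salakhutdinov, 2006). Nested dropout asks for more: that function must be the deletion of coordinates. We give an explicit conversion that uses $2b-1$ units for the layer of width $b$.

**Denoising autoencoders.** Separately trained models need not form a stack. If they tolerate input noise comparable to their own error, a worst-case form of the criterion of Vincent et al. (2008), then each can be fed the output of a more accurate one. This again gives $2b-1$ units, with constants independent of the dimension and of the number of models.

**Optimality.** We construct data on which the models to be matched are both stacked and denoising, and all but the widest are linear projections. Even so, the factor two cannot be lowered. The whole cost therefore arises from truncation itself, in a setting where the models are already perfectly hierarchical.

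## 2. Ordering with a truncation schedule

The data lie in a compact set $Y\subset\mathbb R^D$. Norms are Euclidean, and all maps are continuous. We write $x_{\downarrow k}$ for the first $k$ entries of a vector $x$.

A *schedule* is a strictly increasing sequence of positive integers $\ell(1),\ldots,\ell(K)$. An *ordered autoencoder with schedule $\ell$* consists of an encoder $F:\mathbb R^D\to\mathbb R^{\ell(K)}$ and decoders $G_b:\mathbb R^{\ell(b)}\to\mathbb R^D$. Its reconstruction maps are

$$R_b(y)=G_b\big(F(y)_{\downarrow \ell(b)}\big),\qquad b=1,\ldots,K.$$

The *error* of a reconstruction map $R$ is $\max_{y\in Y}\|R(y)-y\|$. Given a distribution $\mu$ on $Y$ and a prior $p$ on the truncations, the nested dropout objective is $\sum_b p(b)\,\mathbb E_\mu\|R_b(y)-y\|^2$.

### 2.1 Interpretation

The number $\ell(b)$ is the budget of the ordered model when it competes with a model of width $b$. In the linear case, $\ell(b)=b$ suffices.

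Nested dropout is usually implemented with one decoder and with dropped units set to zero. That formulation is equally expressive. Translate $F$ so that its entries are at least $1$ on the compact set of inputs under consideration. Zero-padded truncations of different lengths then lie in disjoint compact sets, and the Tietze extension theorem merges the $G_b$ into one decoder.

## 3. Recovery of nonlinear autoencoders from prefixes

### 3.1 Problem definitions and prior results

An autoencoder of width $b$ is a pair $f_b:\mathbb R^D\to\mathbb R^b$, $g_b:\mathbb R^b\to\mathbb R^D$.

**Definition.** A *stacked autoencoder* of width $K$ is a family $(f_b,g_b)_{b\le K}$ together with maps $\pi_b:\mathbb R^b\to\mathbb R^{b-1}$ such that $f_{b-1}=\pi_b\circ f_b$ on $Y$ for $b\geq2$.

A network that skips some widths fits this definition: fill each gap with the next narrower code, padded by zeros.

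**Definition.** A reconstruction map $R$ is *$(\sigma,\eta)$-denoising* if $\|R(x)-y\|\le\eta$ whenever $y\in Y$ and $\|x-y\|\le\sigma$.

Our construction draws on two earlier ideas. The first is to straighten the graph of a map by a homeomorphism of the ambient space. This is the idea behind the theorem of Isbell (1959) that inverse limits of compact subsets of $\mathbb R^n$ embed in $\mathbb R^{2n}$. Up to scaling and permutation, the homeomorphisms are the additive coupling layers of Dinh et al. (2014). The second is to select geometrically decreasing error levels, as in hierarchical clustering (Dasgupta & Long, 2005).

### 3.2 Twice the width suffices

All proofs are in Appendix A. The condition we need on a schedule is

$$\max_{b\le k}\,\big(\ell(b)-b\big)\ \ge\ k-1\qquad\text{for every }k\le K. \tag{1}$$

It holds for $\ell(b)=2b-1$.

**Theorem 1.** *Let $\ell$ satisfy (1). For every stacked autoencoder of width $K$ and every $\varepsilon>0$, there is an ordered autoencoder with schedule $\ell$ such that*

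$$\|R_b(y)-g_b(f_b(y))\|\le\varepsilon\qquad\text{for all }y\in Y,\ b\le K.$$

*If the given maps are ReLU networks, so are $F$ and the $G_b$. If they are $C^1$, we may also require $R_b-g_b\circ f_b$ to be $\varepsilon$-Lipschitz on $Y$.*

The next theorem assumes no relation between the models.

**Theorem 2.** *Let $\gamma\ge1$ and $\sigma_1\ge\cdots\ge\sigma_K>0$. Suppose that for each $b$ some autoencoder of width $b$ is $(\sigma_b,\gamma\sigma_b)$-denoising. Then there is an ordered autoencoder with schedule $2b-1$ in which every $R_b$ is $\big(\sigma_b/2,\ \gamma(2\gamma+3)\sigma_b\big)$-denoising.*

## 4. Optimality of the factor two

### 4.1 The lower bound

A *modulus* is any function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)\to0$ as $t\to0$. It describes how much accuracy we concede to the ordered model. Examples are $1000t$ and $t^{1/1000}$. Call a pair $(K,m)$ *critical* if

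$$K\in\{2,4,8\},\ m=K-2,\qquad\text{or}\qquad K=2^j+1\ (j\ge3),\ m=K-5.$$

**Theorem 3.** *Fix a critical pair $(K,m)$, a modulus $\omega$ and $L\ge1$. There are a set $Y\subset\mathbb R^{2K-1}$, a distribution $\mu$ on $Y$, numbers $\sigma_1>\cdots>\sigma_K>0$ and a smooth stacked autoencoder of width $K$ with the following properties.*

*(a) $Y$ is the image of the closed unit ball of $\mathbb R^K$ under a polynomial embedding.*

*(b) Each $g_b\circ f_b$ has error at most $\sigma_b$ and is $(\sigma_b,2\sigma_b)$-denoising. It is a coordinate projection for $b<K$, and it is the identity on $Y$ for $b=K$.*

*(c) In every ordered autoencoder with $\ell(b)\le b+m$ for all $b\le K$, some $R_b$ has error greater than $\omega(\sigma_b)$.*

*(d) If the maps $R_b$ in (c) are $L$-Lipschitz on $Y$, then $\mathbb E_\mu\|R_b(y)-y\|^2>\omega(\sigma_b)^2$ for some $b$.*

An overhead of $K-1$ units is trivially enough here, since the first prefix could then hold the entire lossless code. For $K=2,4,8$ no smaller uniform overhead works. For $K=2^j+1$ at most three units can be saved.

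Call an infinite schedule *universal* if for each $K$ there is a modulus $\omega$ with the following property. Whenever the hypothesis of Theorem 2 holds with $\gamma=2$, some ordered autoencoder with that schedule has errors at most $\omega(\sigma_b)$ for all $b\le K$.

**Corollary 1.** *The schedule $2b-1$ is universal, with $\omega(t)=14t$. Every universal schedule has $\ell(b)\ge2b-4$ for infinitely many $b$. This remains true if only stacked families have to be matched. In both cases the least possible value of $\limsup_b\ell(b)/b$ is $2$.*

The gap also appears in the training objective.

**Corollary 2.** *Fix a critical pair $(K,m)$, $L>1$ and $C>0$. There are a distribution $\mu$, a stacked autoencoder and a prior $p$ of full support such that*

$$\sum_b p(b)\,\mathbb E_\mu\|R_b(y)-y\|^2\ >\ C\sum_b p(b)\,\mathbb E_\mu\|g_b(f_b(y))-y\|^2$$

*for every ordered autoencoder with $\ell(b)\le b+m$ whose reconstruction maps are $L$-Lipschitz on $Y$. With schedule $2b-1$ and the same Lipschitz bound, the first sum can be brought arbitrarily close to the second.*

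### 4.2 The source of the obstruction

For $K=2$, picture a disc containing an annulus that is wrapped twice around another annulus, with its two sheets very close together. The accurate one-unit code records a coordinate of the wrapped position. The lossless two-unit code has to unwrap the sheets, and adding one unit to the first code cannot achieve this.

In general we use a double cover. Let $Z$ be a closed manifold with a free involution $\tau$. Let $M=Z/\tau$, and let $\xi$ be the associated real line bundle over $M$. We write $k\xi$ for the sum of $k$ copies and $\mathrm{Th}(k\xi)$ for its Thom space.

**Definition.** The pair $(Z,\tau)$ is *$k$-essential* if the zero section $M_+\to\mathrm{Th}(k\xi)$ is not stably null-homotopic.

The antipodal sphere $S^k$ is $k$-essential, because the mod 2 Thom class pulls back to $w_1(\xi)^k\ne0$. The following ordered Borsuk–Ulam lemma combines the constraints from all the prefixes. Put $I=[-1,1]$.

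**Lemma 1.** *Let $(Z,\tau)$ be $(m+1)$-essential and $K\ge2$. Let $\Phi:Z\times I^{K-1}\to\mathbb R^{K+m}$ satisfy $\Phi(\tau z,-v)=-\Phi(z,v)$. Then either $\Phi$ has a zero, or for some $b<K$ there is a point with $|v_b|=1$ and $\Phi(z,v)_{\downarrow b+m}=0$.*

To use the lemma, we must fit both the cover and its quotient into $K$ dimensions.

**Lemma 2.** *For every critical pair $(K,m)$ there is a smooth $(m+1)$-essential pair $(Z,\tau)$ of dimension $K-1$ such that $M\times(-1,1)$ immerses in $\mathbb R^K$ and $Z\times(-1,1)$ embeds topologically in $\mathbb R^K$.*

The closest topological work concerns the approximation of a given map by embeddings. The immersed covers $S^n\times I\to\mathbb{RP}^n\times I$ for $n=1,3,7$ are known obstructions to such approximation (see the introduction of Melikhov, 2004), and they supply our three small cases. Akhmetiev & Melikhov (2017) give a criterion for such approximation in terms of stable equivariant maps on the double point set. In our problem no map is given, since the encoder may choose all of its prefixes freely. Lemma 1 removes that freedom. For large $K$, projective spaces do not immerse in codimension one, and we replace them by manifolds obtained from the elements $\eta_j$ of Mahowald (1977).

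## 5. Adaptive compression with a shared context

In video streaming, one of the applications proposed for nested dropout, the sender and receiver may both know earlier frames. We model this by a compact set of pairs $(c,y)$. Every map now receives the context $c$ as an additional argument, and only $y$ is reconstructed. Here condition (1) is exact at every width.

**Theorem 4.** *If $\ell$ satisfies (1), the uniform approximation in Theorem 1 also holds with context. If (1) fails at $k$, then for every modulus $\omega$ there are data with context, numbers $\sigma_1>\cdots>\sigma_k>0$ and a stacked autoencoder of width $k$ with errors at most $\sigma_b$, such that every ordered autoencoder with schedule $\ell$ has error greater than $\omega(\sigma_b)$ for some $b\le k$.*

## 6. Discussion and future work

For stacked and denoising autoencoders, one ordered model can replace the whole family at less than twice the width, and in the worst case the factor two is needed. Without context, our bounds leave the additive constant between $-4$ and $-1$.

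These results concern the expressiveness of real-valued codes. They do not address training or binarization. The conversion stores fine detail in small perturbations of early units, so its decoders may be badly conditioned, and the hard data sets have widely separated scales. It would be valuable to find the price when the encoder and decoder each have a bounded Lipschitz constant. It would also be useful to identify properties of natural data that exclude the double covers used here.

## Appendix A. Proofs

### A.1 The upper bounds

**Lemma 3.** *Let $0=n_0<n_1<\cdots<n_J$ and $N_j=n_j+n_{j-1}$. Take maps $z_j:\mathbb R^D\to\mathbb R^{n_j}$ and, for $j\ge2$, maps $\psi_j:\mathbb R^{n_j}\to\mathbb R^{n_{j-1}}$. Put*

$$A_j=\{x:\ z_{i-1}(x)=\psi_i(z_i(x))\text{ for }2\le i\le j\}.$$

*For $\lambda>0$ there are maps $F^\lambda:\mathbb R^D\to\mathbb R^{N_J}$ and $h_j^\lambda:\mathbb R^{N_j}\to\mathbb R^{n_j}$ such that $h_j^\lambda(F^\lambda(x)_{\downarrow N_j})\to z_j(x)$ as $\lambda\to0$, uniformly on compact subsets of $A_j$.*

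*Proof.* For $j\ge2$, split $\mathbb R^{N_J}$ as $\mathbb R^{n_j}\times\mathbb R^{n_{j-1}}\times\mathbb R^{N_J-N_j}$ and define

$$T_j(a,u,r)=(\psi_j(a)+u,\ \lambda a,\ r).$$

For $\lambda>0$ this is a homeomorphism on the first $N_j$ coordinates, with inverse $(u',a')\mapsto(a'/\lambda,\ u'-\psi_j(a'/\lambda))$. It fixes the remaining coordinates. Let $u_j=z_{j-1}-\psi_j\circ z_j$ and set

$$s_J=(z_J,0),\qquad s_{j-1}=T_j\big(s_j+(0,u_j,0)\big),\qquad F^\lambda=s_1.$$

Each $s_j$ is jointly continuous in $(x,\lambda)$, including at $\lambda=0$. At $\lambda=0$, downward induction gives $s_j=(z_j,0)$.

On $A_j$ we have $u_2=\cdots=u_j=0$, so $F^\lambda=T_2\circ\cdots\circ T_j(s_j)$. Since the $N_i$ increase, this composition is the product of a homeomorphism of $\mathbb R^{N_j}$ and an identity map. Let $h_j^\lambda$ invert that homeomorphism and keep the first $n_j$ entries. Then $h_j^\lambda(F^\lambda_{\downarrow N_j})=(s_j)_{\downarrow n_j}$ on $A_j$, which converges as claimed. ∎

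**Proof of Theorem 1.** Choose the $n_j$ downward, starting from $K$. Given $n_j\ge1$, condition (1) supplies $b\le n_j$ with $\ell(b)\ge b+n_j-1$. Put $n_{j-1}=b-1$. Stop on reaching $0$, and number the sequence so that $n_0=0$. Then $\ell(n_{j-1}+1)\ge N_j$ for all $j$.

Apply Lemma 3 with $z_j=f_{n_j}$ and $\psi_j=\pi_{n_{j-1}+1}\circ\cdots\circ\pi_{n_j}$. Every $A_j$ contains $Y$. Pad $F^\lambda$ with zeros to length $\ell(K)$. For $n_{j-1}<b\le n_j$, let $G_b$ apply

$$g_b\circ\pi_{b+1}\circ\cdots\circ\pi_{n_j}\circ h_j^\lambda$$

to the first $N_j\le\ell(b)$ units. Then $R_b\to g_b\circ f_b$ uniformly on $Y$ as $\lambda\to0$.

The construction uses only sums, compositions and linear maps, so it preserves ReLU networks. In the $C^1$ case, $R_b$ agrees on $Y$ with $g_b\circ\pi_{b+1}\circ\cdots\circ\pi_{n_j}\circ(s_j)_{\downarrow n_j}$. This expression is $C^1$ in $(x,\lambda)$, and at $\lambda=0$ it agrees with $g_b\circ f_b$ on $Y$. Its derivative in $x$ converges uniformly on a ball containing $Y$, which gives the Lipschitz statement. ∎

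**Proof of Theorem 2.** Put $q=2\gamma+3$ and $n_1=1$. Let $n_{j+1}$ be the least $b>n_j$ with $\sigma_b\le\sigma_{n_j}/q$, stopping at $n_J$ when there is none. Write $r_j=\sigma_{n_j}$. Let $\Pi_j$ be the nearest-point projection onto the ball of radius $(\gamma+1)r_j$ about the origin. For an input $x$, define

$$x_{J+1}=x,\qquad z_j=f_{n_j}(x_{j+1}),\qquad x_j=x_{j+1}+\Pi_j\big(g_{n_j}(z_j)-x_{j+1}\big).$$

Suppose $y\in Y$ and $\|x-y\|\le r_j/2$. For every $i\le j$,

$$\|x_{i+1}-y\|\le \frac{r_i}{2}+(\gamma+1)\sum_{t>i}r_t\le\frac{r_i}{2}+\frac{(\gamma+1)r_i}{q-1}=r_i.$$

Hence $\|g_{n_i}(z_i)-y\|\le\gamma r_i$. The projection $\Pi_i$ is therefore inactive, and $x_i=g_{n_i}(z_i)$. Thus $x\in A_j$ for the maps $\psi_i=f_{n_{i-1}}\circ g_{n_i}$.

Apply Lemma 3 and pad the code to length $2K-1$. Given $b$, take the largest $j$ with $n_j\le b$. Then $N_j\le2b-1$ and $\sigma_b\le r_j<q\sigma_b$. Let $G_b$ apply $g_{n_j}\circ h_j^\lambda$ to the first $N_j$ units. Uniformly over $y\in Y$ and $\|x-y\|\le\sigma_b/2$, we obtain $\|R_b(x)-y\|\le\gamma r_j+o(1)$. For small $\lambda$ this is below $\gamma q\sigma_b$ for every $b$. ∎

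### A.2 The topological lemmas

**Proof of Lemma 1.** Suppose that neither alternative holds. Put $d=K-1$ and $k=m+1$. Define odd maps $Z\times I^d\to\mathbb R^{k+d}$ by

$$H_t=(\Phi_{\downarrow m+t+1},\,v_{t+1},\ldots,v_d),\qquad t=0,\ldots,d.$$

The maps $H_{t-1}$ and $H_t$ differ in only one coordinate. They share $\Phi_{\downarrow m+t}$ and $v_{t+1},\ldots,v_d$. These shared coordinates never all vanish on $Z\times\partial I^d$. Indeed, some $|v_b|$ equals $1$ there. If $b>t$, then $v_b$ is shared. If $b\le t$, then $\Phi_{\downarrow m+b}$ is shared and nonzero.

The straight-line homotopy from $H_{t-1}$ to $H_t$ is therefore odd and has no zero on $Z\times\partial I^d$. The same holds for the straight-line homotopy from $(0,v)$ to $H_0$. Concatenating them joins $(0,v)$ to $H_d=\Phi$, which has no zero anywhere.

By compactness there is $\delta\in(0,1)$ such that $\|\Phi\|\ge\delta$ everywhere and the homotopy has norm at least $\delta$ on $Z\times\partial I^d$. In the target, collapse the complement of the open $\delta$-ball to a base point. We obtain an equivariant homotopy of families, indexed by $Z$, of pointed maps $I^d/\partial I^d\to S^{k+d}$. It ends at the constant family. Up to an equivariant radial homotopy, it starts at the standard inclusion $S^d\subset S^{k+d}$.

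Dividing by the involution gives a fiberwise pointed null-homotopy over $M$ of the inclusion $S^{d\xi}\to S^{k\xi\oplus d\xi}$. Here $S^E$ denotes the fiberwise one-point compactification of a bundle $E$. Choose a bundle $\beta$ such that $d\xi\oplus\beta$ is trivial, of rank $r$. Smash fiberwise with $S^\beta$ and identify all base points. The result is a null-homotopy of the $r$-fold suspension of $M_+\to\mathrm{Th}(k\xi)$, a contradiction. ∎

**Proof of Lemma 2.** A closed stably parallelizable $n$-manifold immerses in $\mathbb R^{n+1}$ with trivial normal bundle (Hirsch, 1959). Its product with an open interval thus immerses in $\mathbb R^{n+1}$. For $K=2,4,8$, the space $\mathbb{RP}^{K-1}$ is parallelizable, and we take $Z=S^{K-1}$.

Now let $n=K-1=2^j$ and $k=m+1=n-3$. We use two results, both at the prime 2. Let $\nu$ denote the Hopf class in the 3-stem, which is detected by $Sq^4$.

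- For $k=2^j-3$ with $j\ge3$, the Whitehead product $[\iota_k,\nu_k]$ vanishes (Mahowald, 1977; see also Golasiński & Mukai, 2008, (2.11)). Equivalently, by the EHP sequence, some element of $\pi_{2k+4}(S^{k+1})$ has Hopf invariant $\nu$.
- The James–Hopf map gives a homomorphism $\pi_{i+k+1}(S^{k+1})\to\pi_i^s(\mathbb{RP}^k)$. Its composite with the collapse $\mathbb{RP}^k\to S^k$ is the stabilized Hopf invariant (Kuhn, 1982).

Together they give $x\in\pi_n^s(\mathbb{RP}^k_+)$ whose projection to $S^k$ is an odd multiple of $\nu$.

*Step 1: the image of $x$ in the Thom space is nonzero.* Let $T$ be the Thom space of $k$ copies of the tautological line bundle over $\mathbb{RP}^\infty$. Let $U$ be its mod 2 Thom class, and let $w$ generate $H^1(\mathbb{RP}^\infty;\mathbb F_2)$. Since $k\equiv5\pmod 8$,

$$Sq^4U=\tbinom k4w^4U=w^4U=\tbinom{k+2}2w^4U=Sq^2(w^2U). \tag{2}$$

Suppose that the zero section $\mathbb{RP}^k_+\to T$ sends $x$ to zero. It then extends to a stable map $\zeta:X\to T$, where $X=\mathbb{RP}^k_+\cup_x e^{k+4}$. The class $\zeta^*U$ restricts to $w^k$. As $x$ projects to an odd multiple of $\nu$, we have $Sq^4\zeta^*U\ne0$. But $H^{k+2}(X;\mathbb F_2)=0$, so (2) gives $Sq^4\zeta^*U=0$. This contradiction proves the claim.

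*Step 2: a highly connected representative.* By the Pontryagin–Thom theorem, the image of $x$ in $\pi_n^s(\mathbb{RP}^\infty_+)$ is represented by a closed stably framed $n$-manifold $M$ and a map $M\to\mathbb{RP}^\infty$. Framed surgery below the middle dimension makes this map $(n/2)$-connected without changing its bordism class (Kreck, 1999, Proposition 4). Let $Z$ be the induced double cover.

The stable composite $S^n\to M_+\to\mathbb{RP}^\infty_+\to T$ is nonzero by Step 1. It factors through the zero section $M_+\to\mathrm{Th}(k\xi)$, so $Z$ is $k$-essential. The required immersion exists because $M$ is stably parallelizable.

*Step 3: embedding the cover.* Put $r=n/2$, which is even and at least $4$. The $2r$-manifold $Z$ is closed, $(r-1)$-connected and stably parallelizable. Its intersection form is even, and its signature is zero by the signature theorem. The form is therefore hyperbolic.

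A stably trivial $r$-plane bundle over $S^r$ with Euler number zero is trivial. Embedded spheres representing a hyperbolic basis thus have trivial normal bundles. By the classification of Wall (1962), $Z$ is the connected sum of a homotopy sphere and some number of copies of $S^r\times S^r$.

The homotopy sphere is a union of two discs (Smale, 1961), so by the Alexander trick it does not affect the homeomorphism type. A connected sum of copies of $S^r\times S^r$ embeds in $\mathbb R^{n+1}$ as a smooth two-sided hypersurface. A tubular neighborhood of this hypersurface gives the required topological embedding of $Z\times(-1,1)$. ∎

### A.3 The lower bounds

**Proof of Theorem 3.** Let $B$ be the closed unit ball of $\mathbb R^K$, and take $(Z,\tau)$ from Lemma 2. We have an embedding $e:Z\times(-1,1)\to B$ and a local diffeomorphism $\theta:Z\times(-1,1)\to\mathbb R^K$ with $\theta(\tau z,t)=\theta(z,t)$.

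*Step 1: a family of pairs.* Since $Z$ is compact, there is $\rho>0$ such that for all $z\in Z$ and $v\in I^{K-1}$, the segment from $\theta(z,0)$ to $\theta(z,0)+\rho(v,0)$ lifts through $\theta$, starting at $(z,0)$. Its endpoint $P(z,v)$ is continuous in $(z,v)$, and

$$\theta(P(z,v))-\theta(P(\tau z,-v))=2\rho(v,0). \tag{3}$$

The points $P(z,v)$ and $P(\tau z,-v)$ are distinct. Equality would force $v=0$ by (3), and then $z=\tau z$.

Put $s=e\circ P$. On the compact image of $s$, approximate the first $K-1$ coordinates of $\rho^{-1}\theta\circ e^{-1}$ to within $1/2$ by polynomials $\varphi_1,\ldots,\varphi_{K-1}$. By (3),

$$|\varphi_b(s(z,v))-\varphi_b(s(\tau z,-v))|\ge1\qquad\text{whenever }|v_b|=1. \tag{4}$$

*Step 2: the data.* Let $A\ge1$ bound the absolute values and Lipschitz constants of the $\varphi_b$ on $B$. Put $\alpha_1=1/(A\sqrt K)$. For $b=1,\ldots,K-1$ in turn, choose $\alpha_{b+1}\in(0,\alpha_b)$ so small that

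$$\sigma_b:=A\sqrt K\,\alpha_{b+1}\quad\text{satisfies}\quad2\omega(\sigma_b)<\alpha_b. \tag{5}$$

Define the polynomial embedding

$$\chi(u)=\big(\alpha_1\varphi_1(u),\ldots,\alpha_{K-1}\varphi_{K-1}(u),\ \alpha_Ku\big),\qquad u\in\mathbb R^K.$$

It is $1$-Lipschitz on $B$. Let $Y=\chi(B)$, and let $\mu$ be the image of the uniform distribution on $B$. This gives (a). Write $y(z,v)=\chi(s(z,v))$. By Step 1 and compactness,

$$\Delta:=\min_{z,v}\|y(z,v)-y(\tau z,-v)\|>0.$$

*Step 3: the stacked autoencoder.* For $b<K$, let $f_b(x)=x_{\downarrow b}$ and let $g_b$ pad with zeros. The discarded coordinates of a point of $Y$ have norm at most $\sigma_b$. The projection is $1$-Lipschitz, so it is $(\sigma_b,2\sigma_b)$-denoising.

Let $g_K=\chi$. The set $\chi(\mathbb R^K)$ is a properly embedded smooth submanifold, so the nearest-point projection onto it is well defined and smooth near $Y$. Near $Y$, let $f_K$ be this projection followed by $\chi^{-1}$, and extend it to $\mathbb R^D$ with a smooth cutoff. Then $g_K\circ f_K$ fixes $Y$ and is $(\sigma,2\sigma)$-denoising for all small $\sigma$. Choose such a value $\sigma_K<\sigma_{K-1}$ with $2\omega(\sigma_K)<\Delta$.

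The family is stacked: take $\pi_K=f_{K-1}\circ g_K$, and let the other $\pi_b$ delete the last coordinate. This gives (b).

*Step 4: maximum error.* Suppose that $\ell(b)\le b+m$ and that $R_b$ has error at most $\omega(\sigma_b)$ for every $b$. Pad $F$ with zeros to length $K+m$, and consider the odd map

$$\Phi(z,v)=F(y(z,v))-F(y(\tau z,-v)).$$

If $\Phi(z,v)_{\downarrow b+m}=0$, the two data points have the same $b$-th reconstruction. Their distance is then at most $2\omega(\sigma_b)$. For $b=K$ this contradicts the choice of $\sigma_K$. For $b<K$ and $|v_b|=1$, it contradicts (4) and (5). Both alternatives of Lemma 1 are excluded, which proves (c).

*Step 5: mean squared error.* If $R_b$ is $L$-Lipschitz on $Y$, then $u\mapsto\|R_b(\chi(u))-\chi(u)\|$ is $(L+1)$-Lipschitz on $B$. Let its maximum $E$ be attained at $u_0$, and put $t=\min\{1,E/(4L+4)\}$. The function is at least $E/2$ on $u_0+t(B-u_0)$, which is a subset of $B$ of relative volume $t^K$. Hence the root mean squared error is at least

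$$\Psi(E)=\frac E2\,\min\Big\{1,\frac E{4L+4}\Big\}^{K/2}.$$

The function $\Psi$ is an increasing homeomorphism of $[0,\infty)$ with $\Psi(E)\le E$. Carrying out Steps 2–4 with the larger modulus $\Psi^{-1}\circ\omega$ gives both (c) and (d). ∎

**Proof of Corollary 1.** The first claim is Theorem 2 with $\gamma=2$. Suppose that $\ell(b)\le2b-5$ for all large $b$. For a sufficiently large $K=2^j+1$, we then have $\ell(b)\le b+K-5$ for every $b\le K$. For each modulus, Theorem 3 provides a stacked denoising family that this schedule cannot match. ∎

**Proof of Corollary 2.** Apply Theorem 3 with $\omega(t)=\sqrt{CK}\,t$. Put $S=\sum_b\sigma_b^{-2}$ and $p(b)=\sigma_b^{-2}/S$. By (d), the first sum exceeds $CK/S$. By (b), the second is at most $K/S$. Each $g_b\circ f_b$ is $1$-Lipschitz on $Y$, so the last claim follows from the $C^1$ case of Theorem 1. ∎

**Proof of Theorem 4.** The proofs of Lemma 3 and of the uniform approximation in Theorem 1 apply with $c$ as a parameter in every map. The decoder knows $c$, so it can still invert the maps $T_j$.

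If (1) fails at $k$, then $k\ge2$ and $\ell(b)\le b+k-2$ for all $b\le k$. Choose $\alpha_1,\ldots,\alpha_k$ and $\sigma_1,\ldots,\sigma_{k-1}$ as in (5), with $A=1$ and $k$ in place of $K$. Choose $\sigma_k<\sigma_{k-1}$ with $\omega(\sigma_k)<\alpha_k$. The data are

$$c=zz^{\top},\qquad y(z,v)=(\alpha_1v_1,\ldots,\alpha_{k-1}v_{k-1},\ \alpha_kz),\qquad z\in S^{k-1},\ v\in I^{k-1}.$$

For $b<k$, projection onto the first $b$ coordinates has error at most $\sigma_b$. At width $k$, use the code $z+(v,0)/(2\sqrt k)$, which is linear in $y$. The context determines $z$ up to sign, and the code lies within $1/2$ of $z$. Together they determine $(z,v)$. By compactness and the Tietze theorem, there is an exact continuous decoder $g_k$. The family is stacked as in Step 3.

Suppose that an ordered autoencoder with schedule $\ell$ has errors at most $\omega(\sigma_b)$ for all $b\le k$. Keep the first $\ell(k)$ entries of $F$, pad them to length $2k-2$, and put

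$$\Phi(z,v)=F\big(zz^\top,y(z,v)\big)-F\big(zz^\top,y(-z,-v)\big).$$

The two inputs share a context. Their distance is always at least $2\alpha_k$, and it is at least $2\alpha_b$ when $|v_b|=1$. As in Step 4, this excludes both alternatives of Lemma 1 with $Z=S^{k-1}$ and $m=k-2$, a contradiction. ∎

## References

Akhmetiev, P. M. and Melikhov, S. A. Projected and near-projected embeddings. arXiv:1711.03520, 2017.

Arutyunova, A. and Röglin, H. The price of hierarchical clustering. arXiv:2205.01417, 2022.

Bao, X., Lucas, J., Sachdeva, S., and Grosse, R. Regularized linear autoencoders recover the principal components, eventually. *NeurIPS*, 2020.

Bekasov, A. and Murray, I. Ordering dimensions with nested dropout normalizing flows. arXiv:2006.08777, 2020.

Dasgupta, S. and Long, P. M. Performance guarantees for hierarchical clustering. *J. Comput. Syst. Sci.* 70, 2005.

DeVore, R., Howard, R., and Micchelli, C. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

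Dinh, L., Krueger, D., and Bengio, Y. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.

Equitz, W. and Cover, T. Successive refinement of information. *IEEE Trans. Inf. Theory* 37, 1991.

Golasiński, M. and Mukai, J. Gottlieb groups of spheres. *Topology* 47, 2008.

Hinton, G. and Salakhutdinov, R. Reducing the dimensionality of data with neural networks. *Science* 313, 2006.

Hirsch, M. Immersions of manifolds. *Trans. Amer. Math. Soc.* 93, 1959.

Hua, P. and Xiao, Y. Matryoshka hash representations for model-aware compact semantic retrieval. arXiv:2609.07276, 2026.

Isbell, J. R. Embeddings of inverse limits. *Ann. of Math.* 70, 1959.

Kreck, M. Surgery and duality. *Ann. of Math.* 149, 1999.

Kuhn, N. J. The geometry of the James–Hopf maps. *Pacific J. Math.* 102, 1982.

Kusupati, A. et al. Matryoshka representation learning. *NeurIPS*, 2022.

Kvalheim, M. D. and Sontag, E. D. Why should autoencoders work? arXiv:2310.02250, 2023.

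Mahowald, M. A new infinite family in ${}_2\pi_*^s$. *Topology* 16, 1977.

Melikhov, S. A. Sphere eversions and realization of mappings. *Proc. Steklov Inst. Math.* 247, 2004.

Rippel, O., Gelbart, M. A., and Adams, R. P. Learning ordered representations with nested dropout. *ICML*, 2014.

Smale, S. Generalized Poincaré's conjecture in dimensions greater than four. *Ann. of Math.* 74, 1961.

Talukder, A., Chlenski, P., and Pe'er, I. Objective-specific privileged bases via full-prefix Matryoshka learning. arXiv:2605.09160, 2026.

Vincent, P., Larochelle, H., Bengio, Y., and Manzagol, P.-A. Extracting and composing robust features with denoising autoencoders. *ICML*, 2008.

Wall, C. T. C. Classification of $(n-1)$-connected $2n$-manifolds. *Ann. of Math.* 75, 1962.
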